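# Sublinear semidefinite relaxation bounds for bi-quadratic optimization with ellipsoid constraints and blocks of comparable dimension

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We study a bi-quadratic polynomial in $x\in\mathbb R^n$ and $y\in\mathbb R^m$, $n\le m$, where each block lies in a bounded intersection of ellipsoids with the origin in its interior. For centered ellipsoids and a homogeneous objective, we prove that a semidefinite programming (SDP) relaxation of polynomial size estimates the largest absolute value of the objective within a factor $n^{6/7}m^{1/14+\varepsilon}$, up to logarithms of the numbers of constraints. Here $\varepsilon>0$ is any fixed number. For $m=n$, this lowers the known exponent from $1$ to $13/14+\varepsilon$, and to $5/6+\varepsilon$ if the objective is a sum of squares. A bi-linear term and non-centered ellipsoids cost a factor depending only on the offsets. The results concern the optimal value; no polynomial time rounding procedure is given.

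KEY WORDS: bi-quadratic optimization; ellipsoid constraints; semidefinite programming relaxation; tensor power; approximation bound

## 1. INTRODUCTION

This paper deals with the bi-quadratic program

$$\begin{aligned}\min_{x\in\mathbb R^n,\,y\in\mathbb R^m}\quad&\sum_{i,s=1}^n\sum_{j,t=1}^m a_{ijst}x_iy_jx_sy_t+x^\top Hy\\ \text{s.t.}\quad&\|F^kx+f^k\|\le1,\quad k=1,\dots,p,\\ &\|G^ly+g^l\|\le1,\quad l=1,\dots,q,\end{aligned}\tag{1}$$

where $a_{ijst}=a_{sjit}=a_{itsj}$ and $n\le m$. We assume that the feasible set is bounded, and that $\gamma_f:=\max_k\|f^k\|$ and $\gamma_g:=\max_l\|g^l\|$ are less than $1$.

Deciding whether the minimum is negative is NP-hard even for two balls [1]. We therefore estimate the largest absolute value $V$ of the objective on the feasible set. The origin is feasible, so the range of the objective has length between $V$ and $2V$. If the objective is nonpositive, then $-V$ is the optimal value.

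Ling, Zhang and Qi [2], continuing [1, 3], rounded solutions of a bi-linear SDP relaxation to solutions of (1). That relaxation is itself NP-hard. They approximated a special form of it with a loss of order $(p+q)m^2$, and asked which other forms can be treated in polynomial time. Luo and Zhang [4] developed a similar scheme for quartic forms. The multilinear method of He, Li and Zhang [5] loses a factor $n$, times logarithms, for centered ellipsoids. Logarithmic savings are known for spheres [6] and cubes [7], and level $d$ of the sum-of-squares hierarchy loses $O(n/d)$ on the sphere [8]. Hopkins and Tiegel [9] gained a power of $n$ for sums of fourth powers of linear forms on the sphere. We know of no published bound that gains a power of $n$ for arbitrary coefficients and arbitrary ellipsoids.

Write $\mathscr AX=(\sum_{i,s}a_{ijst}X_{is})_{j,t}$ and $Q(x,y)=(\mathscr Axx^\top)\cdot yy^\top$. The essential case of (1) is

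$$v:=\max\{|Q(x,y)|:\ x^\top M^kx\le1\ (k\le p),\ \ y^\top N^ly\le1\ (l\le q)\},\tag{2}$$

where $M^k,N^l\succeq0$, $\sum_kM^k\succ0$ and $\sum_lN^l\succ0$. Its bi-linear SDP relaxation is

$$\phi:=\max_{X\in\mathcal X,\,Y\in\mathcal Y}|(\mathscr AX)\cdot Y|,\tag{3}$$

where $\mathcal X=\{X\succeq0: M^k\cdot X\le1\ \forall k\}$ and $\mathcal Y=\{Y\succeq0:N^l\cdot Y\le1\ \forall l\}$.

We use the moment relaxation of Lasserre [10]. Let $\mathcal E_d$ be the set of linear functionals $\tilde E$ on polynomials of degree at most $2d$ such that $\tilde E1=1$ and

$$\tilde E s\ge0,\qquad \tilde E[s(1-x^\top M^kx)]\ge0,\qquad\tilde E[s(1-y^\top N^ly)]\ge0$$

for every sum of squares $s$ for which the expression is defined. Put

$$u_d:=\max\{|\tilde EQ|:\tilde E\in\mathcal E_d\}.\tag{4}$$

For fixed $d$, this is a pair of SDP problems of polynomial size. Our main result is that, for some $d=O(1/\varepsilon)$,

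$$v\le u_d\le C\Lambda^2\min\{n,\ n^{6/7}m^{1/14+\varepsilon}\}\,v,\qquad \Lambda:=\log(2p)\log(2q).\tag{5}$$

This gains a power of $n$ whenever $m\le n^{2-c}$ for a fixed $c>0$. One ingredient is a recent multiplicativity theorem for injective tensor norms [11]. That theorem concerns Euclidean balls, and our contribution is to bring it to bear on arbitrary ellipsoid constraints.

Section 2 lists some special cases. Section 3 proves the form of the multiplicativity theorem that we need. In Section 4 we bound the relaxation for sums of squared quadratic forms, and in Section 5 we deduce (5) and its extension to (1). Section 6 treats a special form with a better exponent.

The notation is as follows. $\mathscr S^n$ is the space of real symmetric matrices, $X\cdot Y=\operatorname{Tr}(X^\top Y)$, and $\|\cdot\|_F$ is the Frobenius norm. $\mathbb E$ is an ordinary expectation. The letter $C$ stands for absolute constants, and logarithms are natural.

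## 2. MOTIVATION: SOME SPECIAL CASES

Let $f$ be a quartic form on a bounded intersection $K$ of $p$ centered ellipsoids, as in [4, 5]. Then

$$Q(x,y)=\tfrac1{12}\,[f(x+y)+f(x-y)-2f(x)-2f(y)]$$

is bi-quadratic and $Q(x,x)=f(x)$. With both blocks in $K$, we have $\max_K|f|\le v\le3\max_K|f|$. Hence (5) estimates $\max_K|f|$ within $O(n^{13/14+\varepsilon}\log^4(2p))$. Every bounded polytope $\{x:\|Fx\|_\infty\le1\}$ is such a set $K$.

In the portfolio model of [2], the bi-quadratic term is the variance of a bi-linear return $x^\top\Xi y$. For any covariance structure of $\Xi$, it is a sum of squares of bi-linear forms, and $v$ is the worst-case variance over the admissible portfolios. This case is the subject of Section 6.

## 3. INJECTIVE NORMS OF TENSOR POWERS

For a real tensor $T$ of order three, let $\nu(T)$ be the maximum of $|T(y_1,y_2,y_3)|$ over complex unit vectors. Regarding $T$ as a vector, put

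$$\omega(T):=\max\{T^\top(Y_1\otimes Y_2\otimes Y_3)T:\ Y_w\text{ real},\ Y_w\succeq0,\ \|Y_w\|_F\le1\}.$$

The power $T^{\otimes b}$ is again viewed as a tensor of order three. The aim of this section is to bound $\nu(T^{\otimes b})$ by means of $\omega(T)$. This is a form of the multiplicativity under conjugate pairing established in [11], and is not claimed as new. We include a proof to keep the paper self-contained.

A *state* is a Hermitian positive semidefinite matrix of trace one, and reduced states are partial traces. We write $\mathrm{KL}$ for quantum relative entropy and $I(\cdot:\cdot\mid\cdot)$ for conditional mutual information. Besides the chain rule, monotonicity, Pinsker's inequality and Uhlmann's theorem, we use two known facts. The first is due to Alicki and Fannes [12]. The second is the substate theorem in the form given by Jain and Nayak [13].

*Lemma 3.1*

(a) For fixed $\dim A$, the mutual information $I(A:L)$ is bounded, and it tends to zero with $\|\rho_{AL}-\rho_A\otimes\rho_L\|_1$. Both statements are uniform in $\dim L$.

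(b) For states $\rho,\pi$ with $\mathrm{KL}(\rho\|\pi)<\infty$ and $0<\vartheta<1$, there is a state $\rho'$ with

$$\|\sqrt\rho\sqrt{\rho'}\|_1^2\ge1-\vartheta,\qquad \rho'\preceq(1-\vartheta)^{-1}e^{(\mathrm{KL}(\rho\|\pi)+1)/\vartheta}\,\pi.$$

Padding with zeros, we may suppose that all three modes of $T$ have dimension $r$. Fix $v_1,\dots,v_K\in\mathbb C^r$ such that the matrices $v_zv_z^*$ sum to the identity and span the Hermitian matrices. For a unit vector $y\in(\mathbb C^r)^{\otimes b}$ and a set $Z$ of factors, write

$$y=\sum_{z}\sqrt{p_z}\;v_z\otimes y_z,\qquad v_z=\bigotimes_{i\in Z}v_{z_i},\qquad\sqrt{p_z}\,y_z=(v_z^*\otimes I)y,\quad\|y_z\|=1.\tag{6}$$

We call this *measuring* $Z$; the outcome $z$ has probability $p_z$. Let $\rho_{L|z}$ be the reduced state of $y_z$ on a set $L$ of factors. The next lemma follows the conditioning method of Brandão and Harrow [14].

*Lemma 3.2*

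For $0<\eta<1$ there is $\delta>0$ with the following property. For all large $b$ and any three unit vectors in $(\mathbb C^r)^{\otimes b}$, there are disjoint sets $Z,L$ with $\delta b\le|L|\le b/3$ and $|Z|\le\eta|L|$ such that each of the three vectors satisfies

$$\sum_zp_z\,\mathrm{KL}\Big(\rho_{L|z}\,\Big\|\,\bigotimes_{i\in L}\rho_{i|z}\Big)\le\eta|L|.\tag{7}$$

*Proof*

Order the factors at random. All entropic quantities below are averaged over the order and summed over the three vectors. Let $h(j)$ be the entropy of one factor given the outcomes of $j$ others. It is nonincreasing and lies in $[0,3\log r]$.

Take integers $B\ge1/\eta$ and $N$, and put $\delta=B^{-2N}/4$. For some $j=B^{2i}\lceil\delta b\rceil$ with $0\le i<N$, we have $h(j)-h(B^2j)\le3(\log r)/N$. Let $Z$ be the first $j$ factors, $L$ the next $Bj$, $W_s$ the next $s$, and $A$ the next one, where $0\le s<(B^2-1)j$. The factors in $Z$ and $W_s$ are measured.

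By the chain rule and monotonicity, the left side of (7) is at most $|L|\,I(A:L\mid Z)$. Moreover,

$$I(A:L\mid Z)\le I(A:W_s\mid Z)+I(A:L\mid ZW_s)\le\frac{3\log r}N+I(A:L\mid ZW_s).$$

Let $\hat A$ be the outcome of measuring $A$. The chain rule gives $\sum_sI(\hat A:L\mid ZW_s)\le3Bj\log r$. Thus for some $s$ the summand is at most $3B(\log r)/(B^2-1)$.

The measurement has a linear left inverse, so it shrinks trace norms on $AL$ by at most a factor independent of $L$. Pinsker's inequality, Lemma 3.1(a) and Markov's inequality now show that $I(A:L\mid ZW_s)\to0$ uniformly as $B\to\infty$. Choose $N$ and $B$ large, and fix an order that is no worse than the average. □

*Theorem 3.1*

For every real tensor $T$ of order three and every $b\ge1$, we have $\nu(T^{\otimes b})\le(8\omega(T))^{b/2}$.

*Proof*

Assume $T\ne0$. The sequence $\nu_b=\nu(T^{\otimes b})$ is supermultiplicative, so $\nu_b^{1/b}$ converges to its supremum $\tau$. Let $y_1,y_2,y_3$ attain $\nu_b$. Take $Z,L$ from Lemma 3.2, put $l=|L|$, and let $R$ be the set of remaining factors. Then $|R|\ge l$.

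Put $\vartheta=1/300$ and modify each $y_w$ in (6) as follows. If the relative entropy at $z$ exceeds $\eta l/\vartheta$, replace $y_{w,z}$ by zero. These outcomes have total probability at most $\vartheta$. Otherwise, Lemma 3.1(b) and Uhlmann's theorem give a unit vector $y'_{w,z}$, at squared distance at most $2\vartheta$ from $y_{w,z}$, whose reduced state on $L$ satisfies

$$\rho'_{w,z}\preceq\Gamma\bigotimes_{i\in L}\rho_{i|z},\qquad\log\Gamma\le C(\eta l+1).\tag{8}$$

Since $\sum_zv_zv_z^*=I$, the modified vectors satisfy $\|y_w'-y_w\|^2\le3\vartheta=1/100$. By trilinearity, $|T^{\otimes b}(y_1',y_2',y_3')|\ge\nu_b/2$.

Expand this value over the $K^{3|Z|}$ triples of outcomes. In each term the factors in $Z$ contribute at most $\tau^{|Z|}$. View $y'_{w,z_w}$ as a matrix $U_w$ with rows on $L$ and columns on $R$, and put $T_L=T^{\otimes l}$, $T_R=T^{\otimes|R|}$. The singular value decomposition and the Cauchy–Schwarz inequality give

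$$\Big|T_L^\top\bigotimes_wU_w\,T_R\Big|^2\le\Big(T_L^\top\bigotimes_w(U_wU_w^*)^{1/2}\,T_L\Big)\Big(T_R^\top\bigotimes_w(U_w^*U_w)^{1/2}\,T_R\Big).$$

The second factor is a value of $T^{\otimes2|R|}$ at vectors of norm at most one, so it is at most $\tau^{2|R|}$.

For the first factor, use (8) and the operator monotonicity of the square root. Every state $\rho$ satisfies $\rho^{1/2}\preceq2\operatorname{Re}\rho^{1/2}$ and $\|\operatorname{Re}\rho^{1/2}\|_F\le1$. Hence this factor is at most $\Gamma^{3/2}(8\omega(T))^l$. Altogether,

$$\nu_b\le2K^{3\eta l}\,\Gamma^{3/4}\,(8\omega(T))^{l/2}\,\tau^{b-l}.$$

As $l\ge\delta b$, we have $(\nu_b/\tau^b)^{1/l}\to1$. Taking $l$th roots, letting $b\to\infty$ and then $\eta\to0$, we obtain $\tau^2\le8\omega(T)$. □

## 4. SDP RELAXATION OF A SUM OF SQUARED QUADRATIC FORMS

Only the block $y$ occurs in this section. Given $G=(G_1,\dots,G_r)$ with $G_i\in\mathscr S^m$, we want to bound $\tilde E\|\xi\|^2$, where $\xi_i=y^\top G_iy$.

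Three properties of $\tilde E\in\mathcal E_d$ follow from the definition.

- (P1) The form $\tilde E[ff']$ is positive semidefinite on polynomials of degree at most $d$. Thus the Cauchy–Schwarz and Bessel inequalities hold.
- (P2) If $s$ is a sum of squares of degree at most $2d-2$, then $\tilde E[s\,yy^\top]\in\tilde E[s]\,\mathcal Y$.
- (P3) If $\tilde E(a^\top y)^2>0$, then $f\mapsto\tilde E[(a^\top y)^2f]/\tilde E(a^\top y)^2$ belongs to $\mathcal E_{d-1}$.

Put $G(u)=\sum_iu_iG_i$ and $\|S\|_{\mathcal Y}=\max_{Y\in\mathcal Y}|S\cdot Y|$. For $S\in\mathscr S^m$,

$$\begin{bmatrix}Y_1&W\\W^\top&Y_2\end{bmatrix}\succeq0,\quad Y_1\in a\mathcal Y,\quad Y_2\in a'\mathcal Y\quad\Longrightarrow\quad|S\cdot W|\le2\sqrt{aa'}\,\|S\|_{\mathcal Y}.\tag{9}$$

Indeed, after scaling to $a=a'=1$, both matrices $(Y_1+Y_2\pm(W+W^\top))/4$ lie in $\mathcal Y$.

We also need a standard Gaussian estimate, of the kind used in [15]. Let $b_1,\dots,b_q$ be sums of squares of polynomials of degree at most $a\in\{1,2\}$ in Gaussian variables, with $\mathbb Eb_l\le1$. Hypercontractivity gives $(\mathbb Eb_l^s)^{1/s}\le(2s)^a$. Taking $s=1+\log q$ yields

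$$\mathbb E\max_lb_l\le C(\log2q)^a.\tag{10}$$

Let $\sigma(G)$ be the infimum of the numbers $\sigma>0$ for which there is $D\succ0$ with

$$D\cdot Y\le1\quad(Y\in\mathcal Y),\qquad\sum_iG_iD^{-1}G_i\preceq\sigma^2D.\tag{11}$$

We argue as if the infimum were attained; otherwise increase $\sigma$ slightly and pass to the limit. The number $\sigma(G)$ is invariant under orthogonal recombination of the $G_i$, and does not increase on subfamilies. Put

$$\beta(G):=\sup\{\sigma(G(u_1),\dots,G(u_j))/\sqrt j:\ j\ge1,\ u_1,\dots,u_j\text{ orthonormal}\}.$$

Then $\beta\le\sigma\le\sqrt r\,\beta$. The first lemma is a weighted analogue of the lower noncommutative Khintchine inequality [16].

*Lemma 4.1*

Let the coordinates of $h\in\mathbb R^r$ be polynomials of degree at most $a\in\{1,2\}$ in Gaussian variables, with $\mathbb Ehh^\top=I$. Then

$$\sigma(G)\le C(\log2q)^{a/2}\big(\mathbb E\|G(h)\|_{\mathcal Y}^2\big)^{1/2}.$$

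In particular, $\beta(G)\le C(\log2q)^{1/2}\max_{\|u\|=1}\|G(u)\|_{\mathcal Y}$.

*Proof*

Put $\bar G=[G_1\ \cdots\ G_r]$ and consider

$$\tau=\min\Big\{\sum_l\mu_l:\ \mu\ge0,\ D=\sum_l\mu_lN^l,\ \begin{bmatrix}D&-\bar G\\-\bar G^\top&I_r\otimes D\end{bmatrix}\succeq0\Big\}.$$

Taking a Schur complement and dividing $D$ by $\sum_l\mu_l$ shows that $\sigma(G)\le\tau$. The problem is strictly feasible. By duality there is a positive semidefinite block matrix $(W_{ij})_{i,j=0}^r$ with

$$\sum_{i\ge0}W_{ii}\in\mathcal Y,\qquad\tau=2\sum_{i\ge1}G_i\cdot W_{0i}.$$

Let $b(h)=\max_lN^l\cdot\sum_{i,j\ge1}h_ih_jW_{ij}$. By (9),

$$\tau=2\,\mathbb E\Big[G(h)\cdot\sum_{i\ge1}h_iW_{0i}\Big]\le4\,\mathbb E\big[\|G(h)\|_{\mathcal Y}\sqrt{b(h)}\big].$$

The Cauchy–Schwarz inequality and (10) give the first claim. For the second, apply the first to $G(u_1),\dots,G(u_j)$ with a standard Gaussian $h\in\mathbb R^j$. □

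The next lemma connects the relaxation with tensor powers. Its proof adapts Ando's argument [17] for the Wigner–Yanase–Lieb concavity theorem.

*Lemma 4.2*

Suppose that $\operatorname{Tr}Y\le1$ on $\mathcal Y$, and let $\tilde E\in\mathcal E_{2t}$. Let $A$ be the tensor with slices $A_1,\dots,A_r\in\mathscr S^m$, and put $\zeta_i=y^\top A_iy$. Then $\|\tilde E\zeta^{\otimes2t}\|_F\le(8\omega(A))^t$.

*Proof*

Let $w=y^{\otimes t}$ and $R=(\tilde Eww^\top)^{1/2}$. Repeated use of (P2) gives $\|R\|_F\le1$ and $\tilde E[\|w\|^2ww^\top]\preceq R^2$.

The matrix $\tilde E(w\otimes w)(w\otimes w)^\top$ is positive semidefinite and supported on symmetric tensors. Hence there are symmetric matrices $K_e$ with $\tilde E[w_aw_bw_cw_d]=\sum_e(K_e)_{ac}(K_e)_{bd}$. In particular $\sum_eK_e^2\preceq R^2$, so

$$\begin{bmatrix}R^2\otimes I&\sum_eK_e\otimes K_e\\\sum_eK_e\otimes K_e&I\otimes R^2\end{bmatrix}\succeq\sum_e\begin{bmatrix}K_e\otimes I\\I\otimes K_e\end{bmatrix}\begin{bmatrix}K_e\otimes I\\I\otimes K_e\end{bmatrix}^\top\succeq0.$$

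A symmetric off-diagonal block of a positive semidefinite matrix is at most the geometric mean of the diagonal blocks [17]. Therefore $\sum_eK_e\otimes K_e\preceq R\otimes R$. For symmetric $S$, this says that $\tilde E(w^\top Sw)^2\le\operatorname{Tr}(RSRS)$.

For $J=(i_1,\dots,i_t)$ put $A_J=A_{i_1}\otimes\cdots\otimes A_{i_t}$, and let $W_{JJ'}=\operatorname{Tr}(RA_JRA_{J'})$. Letting $S$ run over the linear combinations of the $A_J$, we obtain

$$0\preceq\tilde E\,\zeta^{\otimes t}(\zeta^{\otimes t})^\top\preceq W.$$

Now $W$ is the contraction of $A^{\otimes2t}$ with $\operatorname{vec}R$ in its second and third modes. Thus $\|\tilde E\zeta^{\otimes2t}\|_F\le\|W\|_F\le\nu(A^{\otimes2t})$, and Theorem 3.1 applies. □

Applying this lemma to $G$ itself would not suffice, because $\omega(G)$ ignores the individual constraints. In the main theorem of this section we apply it to a tensor built from $\tilde E$, whose Euclidean behavior is controlled by (P3).

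*Theorem 4.1*

Let $t$ be a power of two and $d\ge3t+2$. Then every $\tilde E\in\mathcal E_d$ satisfies

$$\tilde E\|\xi\|^2\le3(mr)^{1/t}\,\sigma(G)^{5/3}\beta(G)^{1/3}.$$

*Proof*

Let $\theta_0=1$ and $\theta_{k+1}=(5+2\theta_k)/8$, so that $\theta_k=5/6+4^{-k}/6$. We prove by induction on $k$ that, for all families $G$ and all $d\ge2t+2+k$,

$$\tilde E\|\xi\|^2\le3m^{1/t}\sigma^{2\theta_k}\beta^{2-2\theta_k}.\tag{12}$$

The theorem follows from the case $k=t$ and $\sigma^2\le r\beta^2$.

Change coordinates so that $D=I$ in (11). Then $\operatorname{Tr}Y\le1$ on $\mathcal Y$ and $\sum_iG_i^2\preceq\sigma^2I$. Lagrange's identity and (P2) give

$$\tilde E\|\xi\|^2\le\tilde E\Big[\|y\|^2\sum_i\|G_iy\|^2\Big]\le\sigma^2.\tag{13}$$

This settles $k=0$, and also the case $\beta=0$. Assume (12) for $\theta=\theta_k$, let $d\ge2t+3+k$, and scale $G$ so that $\beta=1$. Define

$$\rho=\tilde Eyy^\top,\qquad B_i=\tilde E[\xi_iyy^\top],\qquad A_i=\rho^{-1/2}B_i\rho^{-1/2},\qquad\zeta_i=y^\top A_iy.$$

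This is the normalization of the "pretty good measurement" [18]. Inverses are taken on the range of $\rho$, which contains the range of $B_i$ by (P1).

*Step 1: $\zeta$ is correlated with $\xi$.* Put

$$\kappa=\tilde E\,\xi^\top\zeta=\sum_i\|\rho^{-1/4}B_i\rho^{-1/4}\|_F^2.$$

We have $\sum_i\|\rho^{1/4}G_i\rho^{1/4}\|_F^2\le\sum_i\operatorname{Tr}(\rho G_i^2)\le\sigma^2$. The Cauchy–Schwarz inequality therefore gives

$$\tilde E\|\xi\|^2=\sum_iB_i\cdot G_i\le\sigma\sqrt\kappa.\tag{14}$$

*Step 2: a lower bound on $\omega(A)$.* Let $S=G(\zeta)$ and $a_j=y^\top S^{2^j}y$, so that $\tilde Ea_0=\kappa$. For $2^j\le t$, the polynomial $a_{j+1}=\|S^{2^j}y\|^2$ is a sum of squares. By (P1), Lagrange's identity and (P2),

$$(\tilde Ea_j)^2\le\tilde Ea_j^2\le\tilde E[\|y\|^2a_{j+1}]\le\tilde Ea_{j+1}.$$

All degrees here are at most $4t+4$. Iterating, and using the same two facts once more, we get

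$$\kappa^{2t}\le\tilde E\|S^ty\|^2\le\tilde E\operatorname{Tr}S^{2t}=\langle F,\tilde E\zeta^{\otimes2t}\rangle,\qquad F_{i_1\dots i_{2t}}=\operatorname{Tr}(G_{i_1}\cdots G_{i_{2t}}).$$

Also $\|F\|_F^2\le m\sum\|G_{i_1}\cdots G_{i_{2t}}\|_F^2\le m^2\sigma^{4t}$. By Lemma 4.2,

$$\kappa^2\le8m^{1/t}\sigma^2\omega(A).\tag{15}$$

*Step 3: an upper bound on $\omega(A)$.* Let $Y_1,Y_2,Y_3$ attain $\omega(A)$. After an orthogonal recombination of the $G_i$, and hence of the $A_i$, we may assume that $Y_1$ is diagonal. Then

$$\omega(A)^2\le\sum_ic_i^2,\qquad c_i:=\operatorname{Tr}(A_iY_2A_iY_3)\ge0.$$

Order the indices so that $c_1\ge c_2\ge\cdots$.

The subfamily $G_1,\dots,G_j$ has parameters $\sigma'^2\le\min\{\sigma^2,j\}$ and $\beta'\le1$. For a unit vector $a$ in the range of $\rho$, Bessel's inequality, (P3) and the induction hypothesis give

$$\sum_{i\le j}\|A_ia\|^2\le\tilde E\Big[(a^\top\rho^{-1/2}y)^2\sum_{i\le j}\xi_i^2\Big]\le3m^{1/t}\min\{\sigma^2,j\}^\theta.$$

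Since $c_i\le\|A_iY_2\|_F\|A_iY_3\|_F$, the same bound holds for $c_1+\dots+c_j$, and hence for $jc_j$. Using $\sigma\ge1$ and $5/6\le\theta\le1$, we find

$$\omega(A)\le3m^{1/t}\Big(\sum_{j\le\sigma^2}j^{2\theta-2}+\sigma^{4\theta}\sum_{j>\sigma^2}j^{-2}\Big)^{1/2}\le6m^{1/t}\sigma^{2\theta-1}.\tag{16}$$

Together, (14)–(16) give $(\tilde E\|\xi\|^2)^4\le48m^{2/t}\sigma^{5+2\theta}$. This implies (12) for $k+1$. □

## 5. APPROXIMATION BOUND OF (1)

We now return to an arbitrary, possibly indefinite, objective. The proof splits $xx^\top$ along the eigenvectors of its moment matrix. Small eigenvalues contribute little. The eigenvectors with large eigenvalues span a Euclidean ball of large radius inside $\mathcal X-\mathcal X$, which makes $\beta$ small in Theorem 4.1.

*Theorem 5.1*

Let $0<\varepsilon\le1$, let $t$ be the least power of two with $t\ge3/\varepsilon$, and let $d=3t+2$. Then (5) holds for every instance of (2) with $n\le m$. Moreover, $v\le\phi\le C\Lambda v$.

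*Proof*

Clearly $v\le u_d$ and $v\le\phi$. Put $[x]=\max_kx^\top M^kx$ and $[y]=\max_ly^\top N^ly$, so that $|Q(x,y)|\le v[x][y]$. Take independent centered Gaussian vectors $x,y$ with covariances $X\in\mathcal X$ and $Y\in\mathcal Y$. Then $\mathbb EQ=(\mathscr AX)\cdot Y$, and (10) gives $\phi\le C\Lambda v$.

Choose coordinates in which the identity maximizes the determinant over $\mathcal X$, and likewise over $\mathcal Y$. The first-order conditions give

$$I_n\in\mathcal X,\quad I_m\in\mathcal Y,\quad\operatorname{Tr}X\le n\ \ (X\in\mathcal X),\quad\operatorname{Tr}Y\le m\ \ (Y\in\mathcal Y).\tag{17}$$

Fix $\tilde E\in\mathcal E_d$. Choose an orthonormal basis $(E_i)$ of $\mathscr S^n$ such that the polynomials $z_i=x^\top E_ix$ satisfy $\tilde Ez_iz_j=\lambda_i\delta_{ij}$. With $G_i=\mathscr AE_i$ and $\xi_i=y^\top G_iy$,

$$Q=\sum_iz_i\xi_i,\qquad\sum_i\lambda_i=\tilde E\|x\|^4\le n^2.$$

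Let $g,g'$ be independent standard Gaussian vectors in $\mathbb R^n$, and put $h_i=g^\top E_ig'$. Then $\mathbb Ehh^\top=I$ and $G(h)=\mathscr A(gg'^\top)$. The analogue of (9) for $\mathcal X$ gives $\|G(h)\|_{\mathcal Y}\le2\phi\sqrt{[g][g']}$. By Lemma 4.1 and (10),

$$\sigma:=\sigma(G)\le C\Lambda\phi.\tag{18}$$

The Cauchy–Schwarz inequality and (13) give $|\tilde EQ|\le n\sigma$. This proves the first bound in (5). For the second, fix $\lambda>0$ and let $J=\{i:\lambda_i>\lambda\}$.

*Small eigenvalues.* Take $D$ from (11), and put $C_i=\tilde E[z_iyy^\top]$. By (17),

$$\sum_i\|D^{-1/2}G_i\|_F^2\le\sigma^2\operatorname{Tr}D\le\sigma^2.$$

Bessel's inequality, applied to each entry of $D^{1/2}yy^\top$, and (P2) give

$$\sum_{i\notin J}\|D^{1/2}C_i\|_F^2\le\lambda\,\tilde E[(y^\top Dy)\|y\|^2]\le\lambda m.$$

Consequently,

$$\Big|\tilde E\sum_{i\notin J}z_i\xi_i\Big|=\Big|\sum_{i\notin J}G_i\cdot C_i\Big|\le\sigma\sqrt{\lambda m}.\tag{19}$$

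*Large eigenvalues.* Let $u$ be a unit vector supported on $J$, and put $s=\sum_{i\in J}u_iz_i/\lambda_i$. Then $\tilde Es^2\le1/\lambda$ and $\tilde E[s\,xx^\top]=\sum_iu_iE_i$. The matrix

$$\begin{bmatrix}\tilde E[s^2xx^\top]&\tilde E[s\,xx^\top]\\\tilde E[s\,xx^\top]&\tilde E[xx^\top]\end{bmatrix}$$

is positive semidefinite. By (P2), its diagonal blocks lie in $\lambda^{-1}\mathcal X$ and $\mathcal X$. The analogue of (9) gives $\|G(u)\|_{\mathcal Y}\le2\phi/\sqrt\lambda$.

By Lemma 4.1, the family $(G_i)_{i\in J}$ therefore has $\beta\le C\Lambda\phi/\sqrt\lambda$. It has at most $n^2$ members. Theorem 4.1 and (18) yield

$$\Big|\tilde E\sum_{i\in J}z_i\xi_i\Big|\le n\Big(\tilde E\sum_{i\in J}\xi_i^2\Big)^{1/2}\le C\,n\,m^{\varepsilon}\Lambda\phi\,\lambda^{-1/12}.\tag{20}$$

For $\lambda=(n^2/m)^{6/7}$, both $\sqrt{\lambda m}$ and $n\lambda^{-1/12}$ equal $n^{6/7}m^{1/14}$. Adding (19) and (20) completes the proof. □

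Thus $u_d$ also estimates the bi-linear SDP value (3), with at most a further factor $C\Lambda$. For the original problem we obtain the following.

*Corollary 5.1*

Fix $0<\varepsilon\le1$. Given rational data for (1), with $n\le m$, a bounded feasible set and $\gamma_f,\gamma_g<1$, one can compute in deterministic polynomial time a number $U$ such that

$$V\le U\le\frac{C\Lambda^2\,n^{6/7}m^{1/14+\varepsilon}}{(1-\gamma_f)^2(1-\gamma_g)^2}\,V.$$

In particular, $-U$ is a lower bound for the optimal value of (1).

*Proof*

Let $\hat v$ be the value of (2) for the form $16Q(x,y)+4ss'x^\top Hy$ in the blocks $(x,s)$ and $(y,s')$, under the constraints

$$\|F^kx\|\le1,\qquad\|G^ly\|\le1,\qquad|s|,|s'|\le1.$$

If $(x,y)$ is feasible for (1), then $(x/2,1,y/2,1)$ is feasible here and has the same objective value. Hence $V\le\hat v$.

Conversely, if $x,y$ satisfy the centered constraints, then $(\pm(1-\gamma_f)x,(1-\gamma_g)y)$ is feasible for (1). With $a=(1-\gamma_f)(1-\gamma_g)$, this gives $a^2|Q(x,y)|+a|x^\top Hy|\le V$. Hence $\hat v\le16V/a^2$. Now apply Theorem 5.1.

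It remains to compute $u_d$. The set $\mathcal E_d$ is bounded by (P2). It contains a relative ball around the moments of the uniform measure on a small cube, and both radii have polynomial bit size. Unless the objective is zero, $\hat v$ also has a positive lower bound of polynomial bit size. The ellipsoid method therefore finds $U\in[u_d,2u_d]$ in polynomial time. □

## 6. APPROXIMATION BOUND FOR VARIANCE OBJECTIVES

For the following special form, no splitting is needed.

*Assumption 1*

There are matrices $B_i\in\mathbb R^{n\times m}$ with $Q(x,y)=\sum_{i=1}^r(x^\top B_iy)^2$.

*Theorem 6.1*

Let (2) satisfy Assumption 1 and $n\le m$, and choose $\varepsilon,d$ as in Theorem 5.1. Then

$$v\le u_d\le C\Lambda^2m^{5/6+\varepsilon}v.$$

*Proof*

We may assume that $Q\ne0$, that $r\le nm$, and that (17) holds. Treat $(x,y)$ as one block with $p+q$ constraints, and put

$$G_i=\frac12\begin{bmatrix}0&B_i\\B_i^\top&0\end{bmatrix},\qquad D=\frac14\operatorname{diag}\Big(\frac{I_n}n+\frac1\phi\sum_iB_iB_i^\top,\ \ \frac{I_m}m+\frac1\phi\sum_iB_i^\top B_i\Big).$$

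Since $(\mathscr AX)\cdot Y=\sum_i\operatorname{Tr}(XB_iYB_i^\top)$, (17) gives $D\cdot W\le1$ for every feasible covariance $W$ of $(x,y)$. The bound $D^{-1}\preceq4mI$ gives $\sum_iG_iD^{-1}G_i\preceq4m\phi D$. Hence $\sigma(G)^2\le Cm\Lambda v$.

Next, let $(x,y)$ be centered Gaussian with a feasible covariance $W$. For $\|u\|=1$, (10) gives

$$|G(u)\cdot W|\le\mathbb E\sqrt{Q(x,y)}\le\big(v\,\mathbb E[x]\,\mathbb E[y]\big)^{1/2}\le C\sqrt{\Lambda v}.$$

By Lemma 4.1, $\beta(G)^2\le C\Lambda^2v$. Theorem 4.1 now gives the assertion. □

*Remark 6.1*

(a) The proof of Theorem 3.1 passes to arbitrarily high tensor powers. For this reason we obtain the existence of a feasible point with the stated value, but no efficient way to find one. The method of [5] does return a point, with the weaker ratio.

(b) For $m\ge n^2$, (5) gives no gain over the known exponent.

(c) We do not claim that $13/14$ is optimal. On random quartic forms over the sphere, relaxations of fixed level lose $n^{1/2-o(1)}$ [19]. Whether ellipsoid constraints force an exponent above $1/2$ remains open.
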